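# How Far Ahead Should a Mobile Device Look? A Two-Thirds Law for Timely Information Downloads under Rare I.I.D. Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device pays its age of information in every slot and an integer price $c\ge2$ for every download. Each slot is an outage independently with probability $q$. We ask how much of the cost caused by outages can be avoided by seeing the channel $L$ slots ahead. Write $c=\binom m2+n$ with $1\le n\le m$, and let $\rho=n/m$. For fixed $c$ and $q\to0$, the cost of outages per slot, in units of $q/m$, tends to $1-\rho$ without lookahead and to $\min(\rho,1-\rho)$ whenever $1\le L=o(1/q)$. For the offline optimum it tends to $\rho(1-\rho)m/(m-1)$, the current of an exclusion process with $n$ particles on a ring of $m$ sites. Our main result concerns the transition between the last two values. Suppose that $qL/m\to\tau$, that $\rho$ is bounded away from $0$ and $1$, and that $1\le\tau\le\delta m^{3/2}$ for a small constant $\delta$. Then the best algorithm exceeds the offline optimum by $\Theta(\tau^{-2/3})$ in the same units. The lower bound holds for all randomized algorithms.

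## I. Introduction

Navigation and similar mobile applications work well only while their data are fresh. Freshness is commonly measured by the *age of information* [2], and keeping the age low takes energy. Tseng and Hsu [1] modeled this tradeoff for a device whose connection to the access points (APs) comes and goes. They compared an online algorithm, which sees the present channel state, with an offline algorithm, which sees the entire future.

Their simulations use an i.i.d. channel and take a threshold rule as the offline benchmark. A threshold rule, however, makes no use of the future. A device that knows the future can download early before an outage. It can also shift its whole periodic schedule to a phase that will meet few outages later.

This raises two questions. *What is the true offline optimum on an i.i.d. channel, and how far ahead must a device see to approach it?* We answer both when outages are rare.

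### A. Contributions

We consider linear age and an integer downloading cost $c\ge2$. We measure the *outage cost*, which is the average cost in excess of the optimum on a perfect channel.

Our first step transforms the scheduling problem into a *virtual lane system*, whose dual variables evolve as a totally asymmetric simple exclusion process (TASEP) on a ring. The ring size $m\approx\sqrt{2c}$ is the ideal downloading period. The number of particles is the amount by which $c$ exceeds the triangular number $\binom m2$. This gives three results.

- An explicit formula bounds the offline outage cost from below for every outage probability $q$. For $q\le1/4$ it is accurate to $O(q^2/m)$, uniformly in $c$ (Theorem 4).
- For fixed $c$ and to first order in $q$, we find the optimal outage cost with no lookahead and with short lookahead. One slot of lookahead is worth as much as $o(1/q)$ slots (Theorem 6).
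- In the same limit, a lookahead of $\tau m/q$ slots leaves a gap of order $(q/m)\tau^{-2/3}$ to the offline optimum. This holds for particle densities bounded away from $0$ and $1$, and for $\tau$ between $1$ and a small multiple of $m^{3/2}$ (Theorem 10).

The outage cost is a small part of the total cost, but it is the only part that channel knowledge can reduce.

### B. Related works

Worst-case guarantees for this model, with and without machine-learned advice, were developed in [1], [3], [4]. Channel prediction was used in other age problems in [5], [6]. We know of no earlier evaluation of the offline optimum of [1] on a random channel, or of the rate at which lookahead approaches it.

The closest mathematical work is by Basdevant, Enriquez, and Gerin [7]. They used TASEP to compute distances in a lattice with rare defects, and our encoding of cost differences as particles follows theirs. Ma and Karaman [8] connected planning under a limited sensing range to last-passage percolation and analyzed an iterative planner.

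The fluctuation exponents of TASEP are well known [9], [10], and our upper bound reflects the finite-time correction to growth rates described by Krug and Meakin [11]. Such results concern optimal paths over a fixed horizon. They do not rule out a faster rate for an algorithm that replans continually. Our lower bound does, and to our knowledge it is new for the underlying lane problem as well.

We also adapt four known tools, proving the versions we need: stationary laws for sequential updates [12], an exponential identity for two-density initial conditions [13]–[15], a covering argument from percolation [16], and lazy server moves [17].

## II. System overview

### A. Network model

We use the network of [1]. In slot $t=1,2,\dots$, the device can reach an AP if $s(t)=1$ (ON) and cannot if $s(t)=0$ (OFF). The states are independent, with $P[s(t)=0]=q\in(0,1)$, and we put $p=1-q$.

A scheduling algorithm $\pi$ sets $d(t)=1$ to download in slot $t$ and $d(t)=0$ otherwise. We may assume that it never downloads in an OFF slot.

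### B. Age model

The age starts at $a(0)=0$. It is $a(t)=0$ if the device downloads in slot $t$, and $a(t)=a(t-1)+1$ otherwise.

### C. Problem formulation

The total cost over $T$ slots is $J(\mathbf s,\pi)=\sum_{t=1}^T(c\,d(t)+a(t))$. Its minimum over all schedules is $OPT(\mathbf s)$. Throughout, $c\ge2$ is an integer. Define the integers $m\ge2$ and $n$, and the numbers $\rho$ and $\lambda$, by
$$c=\binom m2+n,\quad 1\le n\le m,\qquad \rho=\frac nm,\qquad \lambda=m-1+\rho .$$

Let the downloads occur in slots $t_1<\dots<t_K$, and put $t_0=0$ and $t_{K+1}=T+1$. A gap of length $\ell_k=t_{k+1}-t_k$ has age cost $\binom{\ell_k}2$. Hence
$$J(\mathbf s,\pi)=\lambda(T+1)-c+\sum_{k=0}^K g(\ell_k-m),\qquad g(j)=\frac{j(j+1)}2-\rho j. \tag{1}$$
We have $g\ge0$ on the integers and $g(0)=0$. Thus period $m$ is optimal on a perfect channel, with average cost $\lambda$. Downloading one slot late costs an extra $1-\rho$, and one slot early an extra $\rho$.

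**Definition 1.** An algorithm has *lookahead* $L$ if $d(t)$ depends only on $s(1),\dots,s(t+L)$ and on private randomness. It may know $c$ and $q$. The optimal *outage costs* with lookahead $L$ and offline are
$$\Gamma_L=\inf_\pi\limsup_{T\to\infty}\frac{E[J(\mathbf s,\pi)]}T-\lambda,\qquad \Gamma_{\rm off}=\limsup_{T\to\infty}\frac{E[OPT(\mathbf s)]}T-\lambda .$$

We write $\chi(r)=r(1-r)$ and $\chi_m(r)=\chi(r)\,m/(m-1)$.

## III. Primal-dual formulation

Section III-A represents a schedule by its phase relative to period $m$. Section III-B constructs dual variables for this representation.

### A. Virtual lane system

The lanes are the integers. A *blocking* closes one residue class of lanes modulo $m$ for one instant. Blockings occur at distinct times, finitely often in each bounded interval.

A *path* $X$ is a right-continuous integer-valued step function, with finitely many jumps in each bounded interval. It is *feasible* if lane $X(t)$ is never blocked at time $t$. For $r\in[0,1]$, its cost is
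$$W_r(X;u,t)=\sum_{u<t'\le t}\psi_r\big(X(t')-X(t'-)\big),\qquad \psi_r(j)=j^+-rj .$$
A step right costs $1-r$ and a step left costs $r$. The function $\psi_r$ is subadditive. Also $g(j)\ge\psi_\rho(j)$, with equality for $|j|\le1$.

A connectivity pattern defines blockings as follows: each OFF slot $t$ blocks the lanes $x\equiv t\pmod m$ at time $t$.

**Lemma 2.** *Let $K(t)$ be the number of downloads up to slot $t$. The path defined at integer times by*
$$X(t)=t-mK(t)-\min\{a(t),m-1\}$$
*starts in lane $0$, is feasible, and satisfies $J(\mathbf s,\pi)\ge\lambda(T+1)-c+W_\rho(X;0,T)$.*

*Proof.* In an OFF slot $a(t)\ge1$, so $t-X(t)$ is not divisible by $m$. During a complete gap of length $\ell\ge m$, the path makes $\ell-m$ steps right. During one of length $\ell<m$, it makes a single jump of $m-\ell$ lanes left. Each gap, including the last, therefore costs at most $\psi_\rho(\ell-m)\le g(\ell-m)$. Now apply (1). ∎

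### B. Dual variables

Suppose that $rm$ is an integer. A *profile* of density $r$ is an $m$-periodic function $B:\mathbb Z\to\mathbb R$ such that
$$\eta(x):=B(x)-B(x+1)+r\in\{0,1\}\quad\text{for all }x.$$
We regard $\eta$ as a configuration of $rm$ particles on a ring of $m$ sites. Every profile satisfies $B(x)\le\psi_r(y-x)+B(y)$ and $\max B-\min B\le m$.

Given a terminal profile $B_T$, define $B_t$ backward in time. Its value changes only at blocked lanes. If lane $x$ is blocked at time $t$, set
$$\begin{aligned}B_{t-}(x)&=\min\{B_t(x+1)+1-r,\;B_t(x-1)+r\}\\&=B_t(x)+\eta_t(x-1)\big(1-\eta_t(x)\big).\end{aligned}\tag{2}$$
In other words, a particle at $x-1$ jumps to $x$ if that site is empty, and $B(x)$ then rises by one. This is the TASEP rule. In particular, every $B_t$ is a profile.

**Lemma 3.** *For $u\le t\le T$, every feasible path satisfies*
$$W_r(X;u,t)\ge B_u(X(u))-B_t(X(t)).$$
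*From every starting lane, some feasible path attains equality.*

*Proof.* At any time $t'$,
$$B_{t'-}(X(t'-))\le\psi_r\big(X(t')-X(t'-)\big)+B_{t'-}(X(t')).$$
The last term equals $B_{t'}(X(t'))$ because that lane is not blocked. Summing over jump times and blocking times gives the inequality. For equality, move only when blocked, to a neighbor attaining the minimum in (2). ∎

## IV. Offline scheduling

We obtain the offline optimum by choosing a random terminal profile that makes the dual variables stationary.

**Theorem 4.** *Let*
$$\gamma=\frac qm\cdot\frac{\chi_m(\rho)}{1-q\rho}.$$
*For every integer $c\ge2$ and every $q\in(0,1)$, we have $\Gamma_{\rm off}\ge\gamma$. If $q\le1/4$, then $\Gamma_{\rm off}\le\gamma+Cq^2/m$ for an absolute constant $C$.*

*Proof.* *Lower bound.* Take $r=\rho$. Let $\mu_t$ be the law on $n$-particle configurations with weights proportional to $p^{\eta(t)}$. Draw $\eta_T$ from $\mu_T$, independently of the channel.

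If $\eta_t$ has law $\mu_t$, then $\eta_{t-1}$ has law $\mu_{t-1}$. Indeed, slot $t$ acts only on the pair $(\eta(t-1),\eta(t))$. The weight of $(1,0)$ changes from $1$ to $p$, that of $(0,1)$ changes from $p$ to $p+q=1$, and equal pairs are unaffected.

Under $\mu_t$, the pair is $(1,0)$ with probability $\chi_m(\rho)/(1-q\rho)$. Each jump raises the average of $B$ over a period by $1/m$. Hence
$$E[B_0(0)-B_T(y)]=\gamma T+O(m) \tag{3}$$
for any lane $y$, even a random one. Lemmas 2 and 3 now give $\Gamma_{\rm off}\ge\gamma$.

*A plan for isolated outages.* Regard all slots outside $[1,T]$ as ON. Obtain $\mathbf s'$ from $\mathbf s$ by switching to ON every maximal OFF run of length at least two. Let $B'$ be the dual solution for $\mathbf s'$, with $B'_t=B_T$ for $t\ge T$. Update (2) is monotone and never lowers a profile, so $B'\le B$.

Plan downloads as follows, starting from $u_0=0$. If slot $u_k+m$ is ON in $\mathbf s'$, let $u_{k+1}=u_k+m$. Otherwise let $u_{k+1}=u_k+m\pm1$, choosing the neighbor that attains the minimum in (2) for $B'$. Both neighboring slots are ON in $\mathbf s'$.

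The class of $u_k$ is not blocked strictly between times $u_k$ and $u_k+m$. Therefore
$$B'_{u_k}(u_k)=g(u_{k+1}-u_k-m)+B'_{u_{k+1}}(u_{k+1}).$$
Stop at the first $u_k>T$. The sum of the terms $g$ is at most $B_0(0)-\min B_T$, whose mean is $\gamma T+O(m)$ by (3).

*Repairing the plan.* Postpone each $u_k$ to the first slot $u_k+i_k\ge u_k$ that is ON in $\mathbf s$. Formula (1) still bounds the cost from above if gaps of length zero are allowed. For integers $i,j$ with $|j|\le1$, we have $g(j+i)\le g(j)+2i^2$. So postponement adds at most $2\sum_k(i_{k+1}-i_k)^2\le4\sum_k i_k^2$.

Given $\mathbf s'$, a specified interval of $j\ge2$ slots is a maximal OFF run of $\mathbf s$ with probability at most $(q/p)^j$. Indeed, switching that run to ON is injective, preserves $\mathbf s'$, and multiplies the probability by $(p/q)^j$. The plan depends only on $\mathbf s'$ and $B_T$, so for $q\le1/4$,
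$$E[i_k^2\mid\mathbf s',B_T]\le\sum_{j\ge2}j^3(q/p)^j=O(q^2).$$
At most $2T/m$ downloads are planned in $[1,T]$, which proves the upper bound. ∎

## V. Scheduling with lookahead

Section V-A passes to the limit of rare outages. Sections V-B and V-C treat short and long lookahead.

### A. Poisson lane system

In the *Poisson lane system*, the $m$ residue classes are blocked by independent Poisson processes of rate one. One unit of time corresponds to about $m/q$ slots.

Let $\mathcal F_t$ be generated by the blockings up to time $t$ and by independent private randomness. A feasible path with $X(0)=0$ has *lookahead* $\tau$ if $X(t)$ is $\mathcal F_{t+\tau}$-measurable for all $t$. Over such paths, define
$$\kappa(\tau)=\inf_X\limsup_{t\to\infty}\frac{E[W_\rho(X;0,t)]}t .$$

**Lemma 5.** *Fix $c$, and let $q\to0$ with $qL/m\to\tau\in[0,\infty)$. Then*
$$\liminf\frac mq\Gamma_L\ge\kappa(\tau')\ \text{ for }\tau'>\tau,\qquad \limsup\frac mq\Gamma_L\le\kappa(\tau')\ \text{ for }0\le\tau'<\tau .$$

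*Proof.* See Appendix A. ∎

### B. Short lookahead

**Theorem 6.** *Fix an integer $c\ge2$ and let $q\to0$. Then $(m/q)\Gamma_0\to1-\rho$. If $L\ge1$ and $qL\to0$, then $(m/q)\Gamma_L\to\min(\rho,1-\rho)$.*

*Proof.* Without lookahead, the device can respond to an outage only by downloading late. With one slot of lookahead, it can choose the cheaper direction. Appendix B shows that these rules are optimal to first order. ∎

**Remark 7.** For $n<m$, Theorems 4 and 6 give $\Gamma_{\rm off}/\Gamma_0\to n/(m-1)$. Thus no threshold rule is optimal offline when $n\le m-2$ and $q$ is small. The limit is $1/2$ for $c=4$ and $1/9$ for $c=46$. The values $c=5,10,15$ simulated in [1] all have $n\ge m-1$, where the two costs agree to first order.

### C. Long lookahead

The following algorithm has lookahead $\tau$. Appendix A converts its path into downloads.

> **Algorithm 1 (block planning).** At each time $k\tau$, use the backward recursion given by the minimum in (2), with terminal value zero, to compute a cheapest feasible path from the current lane over $(k\tau,(k+1)\tau]$. Follow that path until time $(k+1)\tau$.

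For the analysis we use the *stationary dual solution*, in which $\eta_T$ is uniform over configurations with $rm$ particles and independent of everything else. A configuration on a ring has as many pairs $10$ as pairs $01$, so the uniform law is invariant. Consequently, for every $t\le T$,
$$\begin{gathered}\eta_t\text{ is uniform and independent of }\mathcal F_t,\\ E[B_t(x)-B_T(x)]=\chi_m(r)(T-t).\end{gathered}\tag{4}$$

The next lemma describes how this solution varies across lanes.

**Lemma 8.** *Let $B$ be a profile of density $r$ with uniform $\eta$, and let $S(x)=B(x)-B(0)$.*

1. *For an absolute constant $C$ and all $0<\sigma\le1$, we have $E\max_x(|S(x)|-\sigma|x|)\le C/\sigma$ and $E\max_x|S(x)|\le C\sqrt m$.*
2. *For $r_0,\Lambda>0$, there are $k_0,\zeta>0$, depending only on $r_0$ and $\Lambda$, with the following property. If $r\in[r_0,1-r_0]$ and $k=\operatorname{dist}(x,m\mathbb Z)\ge k_0$, then $P[S(x)\le-\Lambda\sqrt k]\ge\zeta$.*

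*Proof.* See Appendix C. ∎

We also need to control the cost of cheapest paths.

**Lemma 9.** *For $r_0\in(0,1/2)$ there are $C,t_0$ such that the following hold for all real $r\in[r_0,1-r_0]$, all $m\ge2$, and all $t\ge t_0$.*

1. *With the supremum taken over all feasible paths,*
$$E\sup_X\big[\chi(r)t-W_r(X;0,t)-t^{-1/3}|X(0)|\big]^+\le Ct^{1/3}.$$
2. *If $t\le m^{3/2}$, the minimum of $W_r(X;0,t)$ over feasible paths from lane $0$ has mean at most $\chi(r)t+Ct^{1/3}$.*

*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 10.** *For every $\rho_0\in(0,1/2)$ there are $\delta,C>0$ with the following property. Fix $\tau\ge1$ and an integer $c\ge2$ with $\rho\in[\rho_0,1-\rho_0]$. Let $q\to0$ with $qL/m\to\tau$, and let $\Xi$ be any limit point of $(m/q)(\Gamma_L-\Gamma_{\rm off})$. If $\tau\le\delta m^{3/2}$, then*
$$\delta\,\tau^{-2/3}\le\Xi\le C\,\tau^{-2/3}.$$
*For every $\tau\ge1$, we also have $\Xi\le C\sqrt m/\tau$.*

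*Proof.* By Theorem 4 and Lemma 5, for every $\tau'>\tau$,
$$\kappa(\tau')-\chi_m(\rho)\le\Xi\le\kappa(\tau/2)-\chi_m(\rho).$$

Run Algorithm 1 with block length $t$. The lane at the start of a block is independent of the blockings in that block. Lemma 3, (4), and Lemma 8(1) therefore give
$$\kappa(t)\le\chi_m(\rho)+C\sqrt m/t .$$
For $t_0\le t\le m^{3/2}$, Lemma 9(2) gives $\kappa(t)\le\chi_m(\rho)+Ct^{-2/3}$. This extends to $t<t_0$ after enlarging $C$, because $\kappa\le1$. Both upper bounds follow.

Appendix E proves that there are $\tau_0>1$ and $\delta_1>0$, depending only on $\rho_0$, such that
$$\kappa(\tau)\ge\chi_m(\rho)+\delta_1\tau^{-2/3}\qquad\text{for }\tau_0\le\tau\le\delta_1m^{3/2}. \tag{5}$$
Taking $\tau'=\tau_0\tau$ gives the lower bound. ∎

The idea behind (5) is as follows. A nearly optimal path cannot deviate quickly, so its lane at time $t$ is typically fixed to within $O(\tau^{2/3})$ before it sees anything after $t$. Over a longer window of length $H$ ending at $t$, it could have reached lanes at distance of order $H^{2/3}$ for an extra cost $O(H^{1/3})$. With constant probability, the unseen future favors such a lane by more than this amount.

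**Remark 11.** The range of the two-thirds law has the right order, since $\sqrt m/\tau=o(\tau^{-2/3})$ when $\tau/m^{3/2}\to\infty$. In the original units, the law ends at a lookahead of order $c^{5/4}/q$ slots.

## VI. Conclusion

For linear age, integer downloading cost, and rare i.i.d. outages, we identified the offline outage cost with the current of an exclusion process. Lookahead helps on two separate scales. A single slot lets the device avoid each outage in the cheaper direction. Any further first-order gain requires a window long enough to compare different phases of the schedule. In the range of Theorem 10, the remaining loss then decays with exponent $2/3$.

Our lookahead results take $q\to0$ with $c$ fixed. We have not proved that the exponent persists for fixed $q$ or for bursty outages.

## Appendix A: Proof of Lemma 5

Let $h=-\log p$, so that $h/q\to1$. Round $k$ consists of slots $km+1,\dots,km+m$ and corresponds to the time interval $(kh,(k+1)h]$. Declare a slot OFF if its residue is blocked during its round. This produces the required i.i.d. channel.

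*From schedules to paths.* Take an algorithm with lookahead $L$ and its path $X$ from Lemma 2. During round $k$, let a continuous-time path visit $X(km+1),\dots,X(km+m)$ in order.

If the round contains exactly one blocking, belonging to slot $t$, time the visits so that the path is in lane $X(t)$ at that instant. If it contains several, avoid each collision by stepping right and back, at cost one. The expected extra cost per round is at most $(mh)^2$.

The new path has lookahead at most $(2+L/m)h$, which is below $\tau'$ for small $q$. Hence $\kappa(\tau')\le(m/h)\Gamma_L+m^2h$.

*From paths to schedules.* Take a path $X$ with lookahead $\tau'<\tau$. The device samples the blockings round by round, from their conditional law given the channel, and simulates $X$. Call an OFF slot *solitary* if its round and the adjacent rounds contain only one blocking in total.

After its $k$-th download, the device has lane $x=t_k-km$ and target slot $u=t_k+m$. It acts as follows.

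1. If $u$ is ON, it downloads in slot $u$.
2. If $u$ is solitary, then $X\ne x$ at the time of its blocking. The device downloads in slot $u-1$ if $X<x$ at that time, and in slot $u+1$ otherwise. Both slots are ON.
3. In the remaining case, it downloads in the first ON slot $u+i$ after $u$.

A lookahead of $m(3+\tau'/h)$ slots suffices, and this is at most $L$ for small $q$.

Consider the nonnegative potential $\psi_\rho(X-x)$, updating $x$ at the first blocking of each OFF target slot. A move of $X$ raises the potential by at most the cost of that move. In case 2, the potential falls by exactly the extra cost $g(\pm1)$. In case 3, the extra cost plus the rise in potential is at most $g(i)+i\le2i^2$.

The sum of $2i^2$ over all nonsolitary OFF slots has mean $O(mq^2)$ per slot. The last, incomplete gap contributes a bounded mean. By (1), $\Gamma_L\le(h/m)\kappa(\tau')+O(mq^2)$. ∎

## Appendix B: Proof of Theorem 6

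*Upper bounds.* Download in the first ON slot that is at least $m$ slots after the previous download. The gaps are i.i.d., with $E\ell=m+O(q)$ and $E\,g(\ell-m)=(1-\rho)q+O(q^2)$.

If $L\ge1$ and $\rho<1/2$, also download after $m-1$ slots whenever that slot is ON and the next is OFF. Here $m\ge3$, so the gaps are still i.i.d. Now $E\,g(\ell-m)=\rho q+O(q^2)$. Both upper bounds follow from (1) and the renewal-reward theorem.

The lower bounds are trivial for $\rho=1$. Assume that $\underline\rho=\min(\rho,1-\rho)>0$.

*No lookahead.* Let $N_+$ and $N_-$ be the distances that the path of Lemma 2 travels right and left by time $T$. Its cost is $W=(1-\rho)N_++\rho N_-$. Let $N$ count the slots $t\le T$ with $a(t-1)\ge m-1$.

If such a slot is OFF, the path steps right. Since $s(t)$ is independent of $a(t-1)$, we get $EN_+\ge qEN$.

Every complete gap contributes to $N$ or to $N_-$, so $K(T)\le N+N_-$. Also $X(T)\le N_+$ gives $mK(T)\ge T-m-N_+$. Hence $N\ge T/m-1-W/\underline\rho$, and
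$$EW\ge(1-\rho)\,q\,\big(T/m-1-EW/\underline\rho\big).$$
By Lemma 2, $(m/q)\Gamma_0\ge(1-\rho)/(1+q/\underline\rho)$.

*Short lookahead.* Let $X$ have lookahead $\tau>0$ in the Poisson system. Mark a time $t>\tau$ if lane $X((t-\tau)-)$ is blocked at $t$. This choice of lane is predictable, so the marks form a Poisson process of rate one.

A mark at $t$ forces a jump in $[t-\tau,t]$. Marks with no other mark in the preceding $\tau$ time units have rate $e^{-\tau}$ and force distinct jumps. Thus $\kappa(\tau)\ge\underline\rho\,e^{-\tau}$. Apply Lemma 5 and let $\tau\downarrow0$. ∎

## Appendix C: Proof of Lemma 8

For $0\le k\le m/2$, each of $S(k)$ and $S(-k)$ is, up to sign, a centered hypergeometric variable with variance at least $k\chi(r)/2$. A hypergeometric variable has the law of a sum of independent Bernoulli variables [18]. Part 2 follows from the Berry–Esseen theorem and periodicity.

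The mean of a convex function of a sample sum is no larger without replacement than with replacement [19, Theorem 4]. So $E\,S(\pm k)^4\le Ck^2$. Moreover, $S(k)/(m-k)$ and $S(-k)/(m-k)$ are martingales in $k$.

Put $S^*(k)=\max_{|x|\le k}|S(x)|$. Doob's inequality gives $E\,S^*(k)^4\le Ck^2$ for $k\le m/2$, and periodicity extends this to all $k$. Now
$$\max_x\big(|S(x)|-\sigma|x|\big)\le S^*(\sigma^{-2})+\sum_{j\ge0}\big(S^*(2^{j+1}\sigma^{-2})-2^j/\sigma\big)^+ .$$
The first term has mean at most $C/\sigma$. Since $(y-z)^+\le y^4/z^3$ for $z>0$, the $j$-th summand has mean at most $C2^{-j}/\sigma$. This proves the first bound in part 1. For the second, take $\sigma=m^{-1/2}$ and $|x|\le m$. ∎

## Appendix D: Proof of Lemma 9

We first compare Poisson lane systems with different periods. Period $\infty$ means that every lane has its own independent blocking process.

**Lemma 12.** *Let $f:\mathbb Z\to\mathbb R$ be convex, tend to infinity in both directions, and satisfy $f(y)\le f(x)+\psi_r(y-x)$. Let $V_m$ be the infimum of $f(X(0))+W_r(X;0,t)$ over feasible paths in the system of period $m$. For finite $w$ with $2\le w\le m\le\infty$, there is a coupling in which $V_m\le V_w$.*

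*Proof.* In the system of period $w$, let $\phi_u(y)$ be the least cost of reaching a lane congruent to $y$ just after time $u$. Initially $\phi_0(y)=\min_kf(y+kw)$. When the class of $y$ is blocked, $\phi(y)$ is replaced by
$$\min\{\phi(y-1)+1-r,\ \phi(y+1)+r\},$$
and the other classes are unchanged. Finally, $V_w=\min\phi_t$.

In the system of period $m$, we maintain an interval $I$ of $w$ lanes such that each $y\in I$ can be reached at cost at most $\phi(y)$. Initially, $I$ carries the $w$ smallest values of $f$. These lanes can be chosen consecutive by convexity.

Whenever a lane $y\in I$ is blocked, declare its class blocked in the system of period $w$. If a minimizing neighbor of $y$ lies in $I$, then $y$ can be reached from it at the updated cost.

Otherwise $y$ is an endpoint of $I$. Suppose it is the left one, so that the minimizer is $y-1$. The congruent lane $y+w-1$ lies in $I$, so $y+w$ can be reached at the updated cost. Replace $y$ by $y+w$ in $I$. The right endpoint is treated symmetrically.

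The interval $I$ depends only on the past. It contains one lane from each class modulo $w$, and these lanes are distinct modulo $m$. By the strong Markov property, the declared blockings are independent Poisson processes of rate one. At time $t$, we obtain $V_m\le\min\phi_t=V_w$. ∎

### Part 2 of Lemma 9

Let $w=\lceil t^{2/3}\rceil\le m$. Choose a multiple $r'$ of $1/w$ with $|r'-r|\le1/w$. For large $t_0$, we have $\psi_r\le(1+C/w)\psi_{r'}$.

By Lemma 3, (4), and Lemma 8(1), the system of period $w$ has a path from lane $0$ whose mean cost $W_r$ is at most
$$(1+C/w)\big(\chi_w(r')t+C\sqrt w\big)\le\chi(r)t+C't^{1/3}.$$
Apply Lemma 12 with $f=\psi_r$, for which $V_m$ is the minimum cost from lane $0$.

### Part 1 of Lemma 9

Put $\sigma=t^{-1/3}$, and take $t_0$ large enough that $\sigma\le r_0$. By Lemma 12 with $f(x)=\sigma|x|$, it suffices to treat period $\infty$. By monotone convergence, it suffices to prove a bound, uniform in large $N$, for paths confined to $[-N,N]$.

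We use the following consequence of Hoeffding's lemma. Suppose that a walk $S_k$ starts at zero and has independent steps, each with range of length one and mean at most $-\epsilon<0$. Then $e^{8\epsilon S_k}$ is a supermartingale, so
$$P[\max_kS_k\ge z]\le e^{-8\epsilon z}. \tag{6}$$

Let $y_0=\lfloor(2r-1)t\rfloor$ and $\varepsilon=r_0\sigma/4$. We treat two classes of paths separately, with
$$(\alpha,\beta)=\begin{cases}(r+2\varepsilon,\ r+\varepsilon)&\text{for paths with }X(t)\ge y_0,\\(r-\varepsilon,\ r-2\varepsilon)&\text{for paths with }X(t)\le y_0.\end{cases}$$
In either case, put
$$\theta=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}=\int_\beta^\alpha\frac{d\xi}{\chi(\xi)}\in[r_0\sigma,\sigma].$$

*A dual solution on $[-N,N]$.* Set $B_t(y_0)=0$. Let the variables $\eta_t(x)$, $-N\le x<N$, be independent, with mean $\alpha$ for $x<y_0$ and mean $\beta$ for $x\ge y_0$. Call this law $\mu$.

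Going backward, use (2) in the interior lanes. When lane $-N$ is blocked, set $\eta(-N)=1$ with probability $\alpha$, raising $B(-N)$ if necessary. When lane $N$ is blocked, set $\eta(N-1)=0$ with probability $1-\beta$, raising $B(N)$ if necessary. Only blocked lanes change, so the inequality of Lemma 3 still holds.

*An exponential identity.* Consider the weights
$$\nu_u(\eta)=E\big[e^{-\theta B_{t-u}(y_0)};\ \eta_{t-u}=\eta\big].$$
They solve $\frac d{du}\nu_u=\nu_u\mathcal L$ with $\nu_0=\mu$. Here $\mathcal L$ is the generator of the particle system, with the off-diagonal entries for jumps from $y_0-1$ to $y_0$ multiplied by $e^{-\theta}$.

The lanes contribute to $(\mu\mathcal L)(\eta)/\mu(\eta)$ as follows.

- An interior lane $x$ contributes $\eta(x)-\eta(x-1)$. At $x=y_0$, the factor $e^{-\theta}$ cancels the ratio of the two $\mu$-weights.
- Lane $-N$ contributes $\eta(-N)-\alpha$.
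- Lane $N$ contributes $\beta-\eta(N-1)$.

The sum is $\beta-\alpha=-\varepsilon$. Hence $\nu_t=e^{-\varepsilon t}\mu$.

The difference $B_0(0)-B_0(y_0)$ is the signed sum of $\eta_0(x)-r$ over the sites between $0$ and $y_0$. Averaging over these independent sites gives
$$\begin{aligned}\log E\,e^{\theta(\chi(r)t-B_0(0))}&=-\varepsilon t+\theta\chi(r)t+\theta ry_0+y_0\log\frac{1-\alpha}{1-\beta}\\&=\int_\beta^\alpha\frac{(r-\xi)^2t+(r-\xi)\big(y_0-(2r-1)t\big)}{\chi(\xi)}\,d\xi\\&\le\theta(4\varepsilon^2t+2\varepsilon)\le1.\end{aligned}\tag{7}$$
The same calculation shows that, under the probability law weighted by $e^{-\theta B_0(0)}$, the variables $\eta_0(x)$ are independent with means in $\{\alpha,\beta\}$.

*The two endpoints.* Let $D_0=\max_x\{B_0(0)-B_0(x)-\sigma|x|\}$. Under the weighted law, it is the maximum of two walks with mean steps at most $2\varepsilon-\sigma\le-\sigma/2$. By (6) and $\theta\le\sigma$, the weighted mean of $e^{\theta D_0}$ is at most $3$. Together with (7) and $z^+\le e^{\theta z}/\theta$, this gives
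$$E[\chi(r)t-B_0(0)+D_0]^+\le3e/\theta\le Ct^{1/3}.$$

Let $D_1$ be the maximum of $B_t(y)$ on the side of $y_0$ under consideration. Moving away from $y_0$ on that side, $B_t$ has mean step $-\varepsilon$. So (6) gives $ED_1\le1/(8\varepsilon)\le Ct^{1/3}$.

By Lemma 3, every path in the class satisfies
$$W_r(X;0,t)+\sigma|X(0)|\ge B_0(0)-D_0-D_1 .$$
Adding the bounds for the two classes completes the proof. ∎

## Appendix E: Proof of the lower bound in Theorem 10

We prove (5). All constants depend only on $\rho_0$, and Lemma 9 is used with $r_0=\rho_0/2$. Write $\chi=\chi(\rho)$, $v=2\rho-1$, and $\sigma=\tau^{-1/3}$.

We use two facts repeatedly. First, if a path has displacement $vt+D$ over an interval of length $t$, then
$$W_\rho-\chi t=\big[W_{\rho+\varepsilon}-\chi(\rho+\varepsilon)t\big]+\varepsilon D-\varepsilon^2t . \tag{8}$$

Second, let $A$ be an $\mathcal F_u$-measurable lane. The blockings after time $u$, seen from $A$, form a fresh Poisson lane system. By Lemma 9(1), all feasible paths $Y$ satisfy
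$$W_r(Y;u,u+t)\ge\chi(r)t-t^{-1/3}|Y(u)-A|-Z. \tag{9}$$
Here $Z\ge0$ does not depend on $Y$, is $\mathcal F_{u+t}$-measurable, and has mean at most $Ct^{1/3}$.

Now let $X$ have lookahead $\tau$ and long-run expected cost $\chi_m(\rho)+\Delta$. We may assume that $\Delta\le\tau^{-2/3}$. Since $\tau\le m^{3/2}$, we also have $\chi_m(\rho)-\chi\le\tau^{-2/3}$.

**Step 1: the path stays near lanes determined by the past.** Define
$$A_0=0,\qquad A_k=X((k-1)\tau)+\lfloor v\tau\rfloor,\qquad e_k=|X(k\tau)-A_k| .$$
The lookahead constraint makes $A_k$ measurable with respect to $\mathcal F_{k\tau}$. Each $e_k$ is integrable because $X$ has finite expected cost.

On $(k\tau,(k+1)\tau]$, the deviation $D$ in (8) satisfies $|D|\ge e_{k+1}-1$. Use (8) with $\varepsilon=\pm2\sigma$, matching the sign of $D$. Then use (9) with $A=A_k$, and denote its error terms for the two signs by $Z_k^\pm$. We obtain
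$$W_\rho(X;k\tau,(k+1)\tau)-\chi\tau\ge2\sigma(e_{k+1}-1)-\sigma e_k-4\tau^{1/3}-Z_k^+-Z_k^- .$$
Summing over $k$ and taking expectations gives
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\sigma\,Ee_k\le C\tau^{1/3}. \tag{10}$$

**Step 2: regret in a window.** Let $H=b\tau$, where the integer $b\ge1$ will be chosen last. Take the stationary dual solution of density $\rho$ on $[0,(N+b)\tau]$. For $0\le k<N$ and $u=k\tau$, define
$$R_k=W_\rho(X;u,u+H)-B_u(X(u))+B_{u+H}(X(u+H)).$$
This regret is nonnegative by Lemma 3 and is additive over time intervals. Each instant lies in at most $b$ windows, so (4) gives
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}ER_k\le H\Delta . \tag{11}$$

Also define
$$U_k=\max_x\big\{|B_{k\tau}(A_k+x)-B_{k\tau}(A_k)|-\sigma|x|\big\}\ge0 .$$
By (4) and Lemma 8(1), $EU_k\le C\tau^{1/3}$.

**Step 3: two cheap alternatives that end far apart.** Fix a window $(u,u+H]$ with $u=k\tau$. Let $\varepsilon=MH^{-1/3}$, where $M$ is specified below.

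Let $Y^\pm$ be feasible paths from $A_k$ that minimize $W_{\rho\pm\varepsilon}$ over the window, chosen to be $\mathcal F_{u+H}$-measurable. Write their displacements as $vH\pm D^\pm$, and put
$$G^\pm=W_{\rho\pm\varepsilon}(Y^\pm)-\chi(\rho\pm\varepsilon)H .$$
For $|j|\le2$, let $Z_{(j)}$ be the error term in (9) for $r=\rho+j\varepsilon$, $A=A_k$, and $t=H$. Then $G^\pm\ge-Z_{(\pm1)}$, while $EG^\pm\le CH^{1/3}$ by Lemma 9(2). Hence
$$Q=|G^+|+|G^-|+Z_{(0)}+Z_{(2)}+Z_{(-2)}$$
has mean at most $C_1H^{1/3}$. The constant $C_1$ does not depend on $M$ or $b$, provided that $2\varepsilon\le\rho_0/2$ and $t_0\le H\le m^{3/2}$.

Choose $M=2\sqrt{C_1}$. The event $\mathcal E=\{Q\le\varepsilon^2H/2\}$ belongs to $\mathcal F_{u+H}$ and has probability at least $1/2$ by Markov's inequality.

By (8),
$$W_\rho(Y^\pm)-\chi H=G^\pm+\varepsilon D^\pm-\varepsilon^2H .$$
By (8) and (9), this quantity is at least $-Z_{(0)}$, and also at least $-Z_{(\pm2)}+2\varepsilon D^\pm-4\varepsilon^2H$. On $\mathcal E$, it follows that
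$$\tfrac12\varepsilon H\le D^\pm\le\tfrac72\varepsilon H,\qquad W_\rho(Y^\pm)-\chi H+Z_{(0)}\le3\varepsilon^2H . \tag{12}$$

The two final lanes are therefore between $\varepsilon H$ and $7\varepsilon H$ apart. Suppose that $7\varepsilon H\le m/2$. Then one of them is at distance at least $\varepsilon H/2$ from $A_{k+b}$ modulo $m$. Call this lane $y$ and its path $Y$. The choice is $\mathcal F_{u+H}$-measurable.

**Step 4: the unseen future may favor the alternative.** By (4), $\eta_{u+H}$ is uniform and independent of $\mathcal F_{u+H}$. Apply Lemma 8(2) with $\Lambda=4M^2\sqrt{2/M}$, assuming that $\varepsilon H/2\ge k_0$. On $\mathcal E$, with conditional probability at least $\zeta$,
$$B_{u+H}(A_{k+b})-B_{u+H}(y)\ge4\varepsilon^2H. \tag{13}$$
The constant $\zeta$ does not depend on $b$.

Lemma 3 gives $B_u(A_k)\le W_\rho(Y)+B_{u+H}(y)$. Since $H^{-1/3}\le\sigma$, inequality (9) gives $W_\rho(X;u,u+H)\ge\chi H-Z_{(0)}-\sigma e_k$. Substituting both into $R_k$ and using the definition of $U_k$, we get
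$$\begin{aligned}&R_k+2\sigma e_k+\sigma e_{k+b}+U_k+U_{k+b}\\&\qquad\ge\big[\chi H-Z_{(0)}-W_\rho(Y)\big]+\big[B_{u+H}(A_{k+b})-B_{u+H}(y)\big].\end{aligned}$$
The left side is always nonnegative. By (12) and (13), it is at least $\varepsilon^2H=M^2H^{1/3}$ with probability at least $\zeta/2$.

Take expectations and average over $k$. By (10) and (11),
$$b\tau\Delta+C_2\tau^{1/3}\ge\tfrac12\zeta M^2b^{1/3}\tau^{1/3},$$
where $C_2$ does not depend on $b$. Choose $b$ with $\tfrac12\zeta M^2b^{1/3}\ge C_2+1$. Then $\Delta\ge\tau^{-2/3}/b$.

It remains to check the conditions used above. For large $\tau_0$, every $\tau\ge\tau_0$ satisfies $\tau\ge t_0$, $2\max(\sigma,\varepsilon)\le\rho_0/2$, and $\varepsilon H/2\ge k_0$. For small $\delta_1\le1/b$, every $\tau\le\delta_1m^{3/2}$ satisfies $H\le m^{3/2}$ and $7\varepsilon H\le m/2$. This proves (5). ∎

## References

[1] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137, 2019.

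[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] Z. Liu et al., "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573, 2024.

[4] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381, 2025.

[5] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," arXiv:2001.05471, 2020.

[6] B. Li, J. Luo, T. Charalambous, and N. Pappas, "Model predictive communication for timely status updates in low-altitude networks," arXiv:2604.20610, 2026.

[7] A.-L. Basdevant, N. Enriquez, and L. Gerin, "Distances in the highly supercritical percolation cluster," arXiv:1111.2302.

[8] F. Ma and S. Karaman, "On sensing, agility, and computation requirements for a data-gathering agile robotic vehicle," arXiv:1704.02075, 2017.

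[9] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, 2000.

[10] M. Balázs and T. Seppäläinen, "Order of current variance and diffusivity in the asymmetric simple exclusion process," *Ann. of Math.*, 2010.

[11] J. Krug and P. Meakin, "Universal finite-size effects in the rate of growth processes," *J. Phys. A*, 1990.

[12] N. Rajewsky, L. Santen, A. Schadschneider, and M. Schreckenberg, "The asymmetric exclusion process: Comparison of update procedures," *J. Stat. Phys.*, 1998.

[13] E. M. Rains, "A mean identity for longest increasing subsequence problems," preprint, 2000.

[14] E. Emrah, C. Janjigian, and T. Seppäläinen, "Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique," *Probab. Math. Phys.*, 2023.

[15] B. Landon and P. Sosoe, "Tail estimates for the stationary stochastic six-vertex model and ASEP," preprint, 2023.

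[16] I. Benjamini and O. Schramm, "Percolation beyond $\mathbb Z^d$, many questions and a few answers," *Electron. Commun. Probab.*, 1996.

[17] M. Manasse, L. McGeoch, and D. Sleator, "Competitive algorithms for server problems," *J. Algorithms*, 1990.

[18] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, 1982.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
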